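# Estimation of multivariate asymmetric power GARCH models under stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** GARCH models are routinely fitted to returns that they did not generate. We determine what the Gaussian quasi-maximum likelihood estimator (QMLE) of the constant correlation asymmetric power GARCH(1,1) model measures when the data are $n$ observations of a stochastic volatility model over a fixed period. The log-volatility is the Euler scheme of a smooth non-degenerate diffusion. The noise is iid, may carry leverage, and satisfies a moment condition and a density condition. The initial values are estimated.

The global QMLE selects the filter that minimizes an explicit loss of Nelson–Foster type. If the minimizer is unique, interior and non-degenerate, the powers and the rescaled diagonal coefficients are mixed normal at rate $n^{1/4}$. Without leverage and cross-correlation, the optimal powers depend on the innovation laws alone, whatever the volatility dynamics. All spillover coefficients are $O_P(n^{-1+\epsilon})$. Each of the three coefficients linking one series to another has an explicit price, and those whose price stays away from the lowest are exactly zero with probability tending to one.

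## 1. Introduction

Power GARCH models go back to Higgins and Bera (1992) and Ding, Granger and Engle (1993). They let the data choose which power of the volatility obeys a linear recursion. Boubacar Maïnassara, Kadmiri and Saussereau (2022), BKS hereafter, proposed a version with constant conditional correlations and one power per series, the CCC-APGARCH model. They established consistency and asymptotic normality of the QMLE when the model is correct and the parameter is interior.

Their exchange rate estimates have three notable features. The fitted models are mostly close to integration. The univariate powers (1.05, 1.13, 1.42 and 1.56) are below 2 and vary across series. Many spillover coefficients are exactly zero. To interpret such estimates, one must know what the QMLE measures when the recursion is only an approximation.

The classical framework for this question is due to Nelson (1992), who showed that misspecified ARCH recursions filter the volatility of a diffusion consistently as the sampling frequency grows. Nelson and Foster (1994) obtained the law of the filtering error, derived optimal filters, and compared squared and absolute returns under fat tails. Nelson (1996) treated vector series. See Beutner, Lin and Lucas (2023) and Wu and He (2024) for score-driven models. In this theory the coefficients are prescribed sequences.

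For estimated coefficients, Jensen and Lange (2010) proved that the GARCH(1,1) QMLE satisfies $\hat\alpha+\hat\beta\to1$ under certain stochastic volatility models. We know of no published result giving the limit distribution of the rescaled QMLE, or the behaviour of estimated powers and spillovers. The rate $n^{1/4}$ itself is familiar from the estimation of hidden diffusions (Gloter and Jacod, 2001; Hoffmann, 2002). Zero spillover estimates in correctly specified models are studied by Pedersen (2017).

This paper develops the estimation theory for the CCC-APGARCH(1,1) model fitted to the stochastic volatility model (2.1), under Assumptions A0–A4. The estimator is the global optimizer over a parameter set that imposes neither near-integration nor diagonality. We prove that it attains the smallest filtering loss in the class and that its spillover coefficients collapse (Theorem 1). When the loss has a unique regular minimizer, we obtain the limit distribution (Theorem 2). We also give an explicit rule forcing spillover coefficients to be exactly zero (Theorem 3).

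Section 2 presents the model and the loss. Section 3 gives the limit theory and Section 4 treats spillovers. Section 5 draws consequences for tests, Section 6 contains examples and Section 7 concludes. All proofs are in Appendix A.

## 2. Model and filtering loss

Write $x^\pm=\max(\pm x,0)$. Powers of vectors are taken componentwise, and $\circ$ is the entrywise product. The notation $X_n=O_*(\alpha_n)$ means that $X_n/\alpha_n=O_P(n^\epsilon)$ for every $\epsilon>0$. "With high probability" means with probability tending to one.

### 2.1. Model presentation

For each $n$ we observe $\varepsilon_1,\dots,\varepsilon_n\in\mathbb R^m$, where
$$
\varepsilon_{i,t}=e^{f_{i,t}}\eta_{i,t},\qquad f_{t+1}=f_t+\frac{b(f_t)}n+\frac{S(f_t)\xi_t}{\sqrt n},\tag{2.1}
$$
and $f_1\in\mathbb R^m$ is fixed. Thus $\varepsilon_t$ is a return over a period $1/n$, multiplied by $\sqrt n$.

**A0.** The pairs $(\eta_t,\xi_t)\in\mathbb R^m\times\mathbb R^m$ are iid and centred, with a law not depending on $n$. Moreover $\mathbb E\xi_t\xi_t'=I_m$, and $\mathbb E\eta_t\eta_t'=R_0$ is a positive-definite correlation matrix.

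**A1.** The functions $b$ and $S$ are $C^2$, and $S(f)$ is invertible for all $f$. The solution of $dF_u=b(F_u)du+S(F_u)d\Xi_u$, $F_0=f_1$, does not explode, where $\Xi$ is a standard Brownian motion.

The dependence between $\eta_t$ and $\xi_t$, which produces leverage, is unrestricted. For $b=0$ and constant $S$, (2.1) is the model that Harvey, Ruiz and Shephard (1994) fitted to exchange rates.

The model fitted to these data is the CCC-APGARCH(1,1):
$$
\begin{gathered}
H_t=D_tRD_t,\qquad D_t=\operatorname{diag}(h_t^{1/2}),\qquad x_t=h_t^{\delta/2},\\
x_{t+1}=\omega+A^+(\varepsilon_t^+)^\delta+A^-(\varepsilon_t^-)^\delta+Bx_t .
\end{gathered}\tag{2.2}
$$

### 2.2. The filtering loss

Let $(\eta,\xi)$ have the law of $(\eta_t,\xi_t)$, and put
$$
\mu_i^\pm(\delta_i)=\mathbb E(\eta_i^\pm)^{\delta_i},\qquad \zeta_i^\pm=\frac{(\eta_i^\pm)^{\delta_i}}{\mu_i^\pm(\delta_i)}-1 .
$$
Let $\mathcal D$ be the set of admissible power vectors. Let $\Theta$ consist of the $\vartheta=(a_i^+,a_i^-,\delta_i)_{i\le m}$ with $a_i^\pm\ge0$, $\kappa_i:=a_i^++a_i^->0$ and $\delta\in\mathcal D$. For $f\in\mathbb R^m$ define
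$$
N_i(f,\vartheta)=\frac{a_i^+\zeta_i^++a_i^-\zeta_i^-}{\delta_i}-(S(f)\xi)_i,\qquad P_{ij}(f,\vartheta)=\frac{\mathbb E[N_iN_j]}{\kappa_i+\kappa_j}.
$$
In such expressions the expectation is over $(\eta,\xi)$, with $f$ and $\vartheta$ held fixed. With $W=I_m+R_0^{-1}\circ R_0$, the loss and its limit are
$$
\Lambda_n(\vartheta)=\frac1n\sum_{t=1}^n\operatorname{tr}\{WP(f_t,\vartheta)\},\qquad \Lambda(\vartheta)=\int_0^1\operatorname{tr}\{WP(F_u,\vartheta)\}\,du .
$$
The matrix $P$ is the steady-state error covariance of Nelson and Foster, written for a diagonal recursion (2.2) with $B_{ii}=1-\kappa_i/\sqrt n$. The weight $W$ comes from the Gaussian criterion.

## 3. Estimation of the powers and coefficients

### 3.1. QML estimation

The parameter is $\nu=(\omega,A^+,A^-,B,\delta,R,h_1)$. Fix $\bar K\ge1$. The parameter set $\Delta_n$ is defined by the following constraints:

- $n^{-2}\le\omega_i\le\bar K$;
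- the entries of $A^+$, $A^-$ and $B$ lie in $[0,\bar K]$, and $B$ has spectral radius at most one;
- $\delta\in\mathcal D$, $R\in\mathcal R$ and $h_1\in\mathcal H$.

A QMLE $\hat\nu_n$ is a measurable minimizer over $\Delta_n$ of
$$
L_n(\nu)=\sum_{t=1}^n\left(\varepsilon_t'H_t^{-1}\varepsilon_t+\log\det H_t\right).
$$
Let $L_n^0$ be the same sum computed with the true conditional covariances. Let $\hat\vartheta_n$ have components $\hat\delta_i$ and $\hat a_i^\pm=\sqrt n\,\mu_i^\pm(\hat\delta_i)\hat A_{ii}^\pm$.

The initial value $h_1$ is estimated because, unlike in the stationary theory, it matters. By Proposition 1 below, a fixed wrong value changes $L_n$ by order $\sqrt n$, which is the order of the loss itself.

### 3.2. Asymptotic properties

We make three further assumptions.

**A2.** The sets $\mathcal D,\mathcal H\subset(0,\infty)^m$ are compact and non-empty, and $\mathcal R$ is a compact set of positive-definite correlation matrices. Moreover $R_0\in\mathcal R$ and $(e^{2f_{i,1}})_{i\le m}\in\mathcal H$.

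**A3.** $\mathbb E|\xi|^4<\infty$, and $\mathbb E|\eta|^r<\infty$ for some $r>4\max(1,\bar\delta)$, where $\bar\delta$ is the largest power allowed by $\mathcal D$.

**A4.** The law of $\eta$ has a positive density near the origin.

Assumption A2 covers unknown powers, a common power, and known powers. Assumption A4 is the one used by BKS to identify the powers.

**Theorem 1 (Limit of the QMLE).** *Under A0–A4 the following hold.*

*(i) The variables $\hat\kappa_i$ and $1/\hat\kappa_i$ are $O_P(1)$, and*
$$
\Lambda_n(\hat\vartheta_n)=\min_\Theta\Lambda_n+O_*(n^{-1/4}),\qquad L_n(\hat\nu_n)-L_n^0=\sqrt n\,\min_\Theta\Lambda_n+O_*(n^{1/4}).
$$

*(ii) The vector $\hat\omega$, the off-diagonal entries of $\hat A^+,\hat A^-,\hat B$, and the numbers $\hat B_{ii}-1+\hat\kappa_i/\sqrt n$ are $O_*(n^{-1})$.*

*(iii) We have $\hat R-R_0=O_*(n^{-1/2})$ and $\max_{i,t}|\log h_{i,t}(\hat\nu_n)-2f_{i,t}|=O_*(n^{-1/4})$.*

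To describe the limit of the powers, define for scalar $\delta>0$
$$
v_i(\delta)=\frac1{\delta^2}\left[\left\{\frac{\mu_i^+(\delta)^2}{\mu_i^+(2\delta)}+\frac{\mu_i^-(\delta)^2}{\mu_i^-(2\delta)}\right\}^{-1}-1\right].
$$
For symmetric $\eta_i$ this is $\operatorname{Var}(|\eta_i|^\delta)/(\delta\,\mathbb E|\eta_i|^\delta)^2$. The same quantity governs the efficiency of the generalized QMLEs of Francq and Zakoïan (2013).

**Corollary 1 (What the powers estimate).** *Assume A0–A4, and let $\eta$ and $\xi$ be independent.*

*(a) Suppose that $R_0=I_m$, as is always the case for $m=1$. Suppose also that $\mathcal D=\prod_i\mathcal D_i$ and that each $v_i$ has a unique minimizer $\delta_i^*$ on $\mathcal D_i$. Then, whatever $b$ and $S$,*
$$
\hat\delta_i\to\delta_i^*\quad\text{and}\quad \hat\kappa_i^2-\frac1{n\,v_i(\delta_i^*)}\sum_{t=1}^n(SS')_{ii}(f_t)\to0\quad\text{in probability.}
$$

*(b) If $\eta$ is Gaussian, with any $R_0$, and $(2,\dots,2)\in\mathcal D$, then $\hat\delta_i\to2$ and $\hat a_i^+-\hat a_i^-\to0$ in probability.*

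The limit distribution requires one more assumption. When the powers are known, that is when $\mathcal D$ is a single point, they are deleted from $\vartheta$ in what follows.

**A5.** Almost surely, $\Lambda$ has a unique minimizer $\vartheta^*$ on $\Theta$, this point is interior, and $J=\nabla^2\Lambda(\vartheta^*)$ is invertible.

Put $\chi_i=\eta_i(R_0^{-1}\eta)_i-1$ and
$$
V_i(f,\vartheta)=\sum_j\frac{W_{ij}N_j(f,\vartheta)}{\kappa_i+\kappa_j}-\chi_i,
$$
$$
\Gamma(\vartheta,\tilde\vartheta)=4\sum_{i,j}\int_0^1\frac{\mathbb E[V_i(F_u,\vartheta)V_j(F_u,\tilde\vartheta)]\;\mathbb E[N_i(F_u,\vartheta)N_j(F_u,\tilde\vartheta)]}{\kappa_i+\tilde\kappa_j}\,du .
$$

**Theorem 2 (Mixed normality).** *Assume A0–A5, and let $\vartheta_n^*$ be a measurable minimizer of $\Lambda_n$. Then $n^{1/4}(\hat\vartheta_n-\vartheta_n^*)$ converges in law, jointly with $f_{1+\lfloor n\cdot\rfloor}\Rightarrow F$, to a vector whose conditional law given $F$ is*
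$$
\mathcal N(0,J^{-1}IJ^{-1}),\qquad I=\frac{\partial^2\Gamma}{\partial\vartheta\,\partial\tilde\vartheta'}(\vartheta^*,\vartheta^*).
$$
*If $S$ is constant, then $\vartheta_n^*=\vartheta^*$ is deterministic and the limit is normal.*

Theorem 1 and Corollary 1 are proved in Subsection A.4, and Theorem 2 in Subsection A.5.

## 4. Estimation of the spillovers

Series $j$ acts on the volatility of series $i\ne j$ through three coefficients: $A_{ij}^+$, $A_{ij}^-$ and $B_{ij}$. By Theorem 1 all three vanish in the limit, however strongly the volatility shocks are correlated. To see which are exactly zero, define
$$
\varpi_{ij}^\pm(f,\vartheta)=\sum_lW_{il}\,\frac{\mathbb E[\zeta_j^\pm N_l]-\delta_jP_{jl}}{\kappa_i+\kappa_l},\qquad
\pi_{ij}^\pm(\vartheta)=\frac2{n\delta_i}\sum_{t=1}^ne^{\delta_jf_{j,t}-\delta_if_{i,t}}\,\varpi_{ij}^\pm(f_t,\vartheta).
$$
We call $\pi_{ij}^+(\hat\vartheta_n)$, $\pi_{ij}^-(\hat\vartheta_n)$ and $0$ the *prices* of $A_{ij}^+$, $A_{ij}^-$ and $B_{ij}$ respectively.

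**Theorem 3 (Exact zeros).** *Assume A0–A4 and fix $\epsilon>0$. With high probability, for all $i\ne j$, each of $\hat A_{ij}^+,\hat A_{ij}^-,\hat B_{ij}$ whose price exceeds the lowest of the three by at least $\epsilon$ is equal to zero.*

**Corollary 2.** *Assume A0–A4 and let $i\ne j$. Each conclusion below holds with high probability.*

*(a) Let $S$ be constant and let $\Lambda$ have a unique minimizer $\vartheta^*$. If exactly one of $\varpi_{ij}^+(\vartheta^*),\varpi_{ij}^-(\vartheta^*),0$ is smallest, then at most one of $\hat A_{ij}^+,\hat A_{ij}^-,\hat B_{ij}$ is non-zero.*

*(b) Let $\eta_1,\dots,\eta_m,\xi$ be independent. If $(SS')_{ij}>0$ everywhere, then $\hat B_{ij}=0$. If $(SS')_{ij}<0$ everywhere, then $\hat A_{ij}^+=\hat A_{ij}^-=0$.*

*(c) Let $m=2$ and $(2,2)\in\mathcal D$. Let $\eta$ be Gaussian with correlation $\rho$ and independent of $\xi$. Let $SS'$ be constant, with equal variances $\sigma^2$ and correlation $\rho_v$. If $\rho_v>\rho^2$, then $\hat B$ is diagonal. If $\rho_v<\rho^2$, then $\hat A^+$ and $\hat A^-$ are diagonal.*

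These results are proved in Subsection A.6. The drift $b$ is arbitrary in Corollary 2. Thus $\hat B$ can be exactly diagonal even when each volatility enters the drift of the other.

## 5. Quasi-likelihood ratio tests

**Corollary 3.** *Assume A0–A4. Let $\mathcal D_0\subset\mathcal D$ be compact and non-empty, and let $\Theta_0$ be the corresponding part of $\Theta$. Imposing $\delta\in\mathcal D_0$ raises the minimum of $L_n$ by*
$$
\sqrt n\,\Big(\min_{\Theta_0}\Lambda_n-\min_\Theta\Lambda_n\Big)+O_*(n^{1/4}).
$$
*Imposing that $A^+$, $A^-$ and $B$ be diagonal raises it by $O_*(1)$.*

In the setting of Corollary 1(a), the test of equal powers with a fixed critical value therefore rejects with high probability whenever the $\delta_i^*$ are not all equal. This happens even if all volatilities have the same dynamics.

## 6. Numerical illustrations

### 6.1. Explicit limits

Take $m=1$, with $\eta$ and $\xi$ independent.

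If $\eta$ has density proportional to $\exp(-k|x|^\beta)$ and $\beta\in\mathcal D$, then $\hat\delta\to\beta$ in probability (see Subsection A.4). The estimated power is then a consistent estimator of the shape of the innovation density.

For Student innovations, $v$ is explicit in terms of Gamma functions. Minimizing it numerically gives the following approximate limits.

| Degrees of freedom | 6 | 8 | 12 | 20 | $\infty$ |
|---|---|---|---|---|---|
| $\delta^*$ | 0.95 | 1.13 | 1.35 | 1.57 | 2 |

For Gaussian $\eta$, known power 2 and $S\equiv\sigma>0$, the asymmetry direction decouples by symmetry. Along $a^+=a^-$ we have
$$
\Lambda=\frac\kappa2+\frac{\sigma^2}\kappa,\qquad \Gamma=\frac{(\kappa\tilde\kappa+2\sigma^2)^2}{\kappa\tilde\kappa(\kappa+\tilde\kappa)} .
$$
Theorems 1 and 2 give $n^{1/4}\{\sqrt n(1-\hat B)-\sqrt2\sigma\}\Rightarrow\mathcal N(0,2\sqrt2\sigma)$.

### 6.2. Comparison with exchange rate estimates

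The four univariate powers of BKS quoted in the introduction lie in the range of the table above. Their bivariate fits with estimated powers contain eight triples $(\hat A_{ij}^+,\hat A_{ij}^-,\hat B_{ij})$, and six of them have exactly one non-zero entry, as in Corollary 2(a). This comparison is informal. Zeros also arise in correctly specified models, and we do not explain why their bivariate powers exceed their univariate ones.

## 7. Conclusion

Under (2.1) and A0–A4, the QMLE of the CCC-APGARCH(1,1) model selects the best volatility filter in its class. Its powers are tuning constants of that filter. Its small or zero spillover coefficients do not indicate unrelated volatilities. Higher orders, the limit law of the remaining spillover coefficients, and the estimation of $I$ are not treated here.

## Appendix A. Proofs of the main results

The two preliminary lemmas use standard devices: an exponential inequality on a net, and averaging by summation by parts. The main steps are an expansion of the criterion for complex parameters, so that Cauchy's inequalities control its derivatives, and a global localization of the estimator.

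### A.1. Preliminaries

Let $\mathcal F_t=\sigma(\eta_k,\xi_k:k\le t)$. All $O_*$ bounds are uniform in the time index and in the parameters under discussion. The letter $K$ denotes a positive constant, or an $O_P(1)$ variable depending on neither. In exponents it is a constant. A subscript $t$ on $\zeta,N,V,\chi$ means evaluation at $(f_t,\eta_t,\xi_t)$.

Put $U_t=1+|\xi_t|+|\eta_t|^{r/4}$. By A3, $\sum_tU_t^4=O_P(n)$, and $\max_tU_t\le n^{1/4}$ with high probability. The variables $\zeta_t^\pm$ and their first two derivatives in $\delta$ are bounded by $KU_t$, also for complex $\delta$ near the range of admissible powers.

We use the diffusion approximation theorem of Ethier and Kurtz (1986, Theorem 7.4.1). Consider processes with a fixed starting point, stopped on leaving any ball. Suppose that their largest jumps, and those of their drifts, vanish in $L^2$, and that those of their predictable covariations vanish in $L^1$. Suppose that the drifts and covariations are, uniformly up to $o_P(1)$, time integrals of continuous functions of the state. If the corresponding martingale problem is well posed, the processes converge in law to its solution.

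This gives $f_{1+\lfloor n\cdot\rfloor}\Rightarrow F$, so $\max_t|f_t|=O_P(1)$. For $g\in C^2$, Taylor's formula then yields
$$
g(f_{t+1})-g(f_t)=n^{-1/2}\nabla g(f_t)'S(f_t)\xi_t+O_*(U_t^2/n).\tag{A.1}
$$

Let $y_t=(e^{\delta_if_{i,t}})_{i\le m}$. Then
$$
\frac1n\sum_t(w+c'y_t)^2\ge\frac{w^2+|c|^2}K\qquad(w\in\mathbb R,\ c\in\mathbb R^m,\ \delta\in\mathcal D),\tag{A.2}
$$
even if $o(n)$ terms are omitted. By weak convergence and compactness, it suffices to show that almost surely no function $g(f)=w+\sum_jc_je^{\delta_jf_j}$ with $c\ne0$ vanishes along $F$. Along a suitable fixed sequence of partitions, $F$ almost surely has quadratic variation $\int SS'(F_u)du$. On that event every such $g(F)$ has quadratic variation $\int_0^1|S'\nabla g|^2(F_u)du>0$.

**Lemma 1.** *Let $\theta$ range over a subset of a ball of radius $n^K$ in a fixed Euclidean space. Let $g_t(\theta)$ be $\mathcal F_{t-1}$-measurable. Suppose that, with high probability, all $g_t$ are bounded by $n^K$ and are $n^K$-Lipschitz. Let $\varphi_t(\theta)$ be a centred function of $(\eta_t,\xi_t)$ whose modulus and Lipschitz constant have a fixed envelope with a finite moment of order $q\ge2$. Then, uniformly in $\theta$ and in intervals $\mathcal I\subset[1,n]$,*
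$$
\sum_{t\in\mathcal I}g_t\varphi_t=O_*\big(\|g\|_{\mathcal I}+n^{-2}\big),\qquad \|g\|_{\mathcal I}=\Big(\sum_{\mathcal I}|g_t|^2\Big)^{1/2}+n^{1/q}\max_{\mathcal I}|g_t| .
$$

*Proof.* With high probability no envelope exceeds $n^{1/q}$. Set $\varphi_t$ to zero when its envelope exceeds this level, and recentre. The recentring is $O(n^{1/q-1})$, so its total contribution is at most $Kn^{1/q}\max|g_t|$.

Fix $\theta$, $\mathcal I$ and a dyadic number $v\in[n^{-2},n^{K+1}]$. Stop the sum just before the running value of $\|g\|$ exceeds $v$; this rule is predictable. The stopped martingale has increments at most $2v$ and predictable variance at most $Kv^2$.

Freedman's (1975) inequality bounds the probability that a real martingale, with increments at most $\beta$ and predictable variance at most $\sigma^2$, exceeds $x$ by $\exp\{-x^2/(2\sigma^2+2\beta x)\}$. Hence our stopped sum exceeds $n^\epsilon v$ in modulus with probability at most $4\exp(-n^\epsilon/K)$. Take a union bound over $v$, $\mathcal I$ and a net of mesh $n^{-K-5}$, which has polynomial size. The Lipschitz bounds extend the result to all $\theta$. $\square$

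Integer indices may be included in $\theta$. Call a *window* an interval of length $O_*(\sqrt n)$. We use three consequences of the lemma repeatedly, for $\alpha\ge n^{-2}$.

- **(M1)** If $g_t=O_*(\alpha)$ and $|\varphi_t|\le KU_t^2$, then $\sum g_t\varphi_t=O_*(\alpha n^{1/2})$.
- **(M2)** If $g_t=O_*(\alpha)$ and $|\varphi_t|\le KU_t$, the sum over a window is $O_*(\alpha n^{1/4})$.
- **(M3)** Over a window, $\sum U_t^2=O_*(n^{1/2})$ and $f_t$ varies by $O_*(n^{-1/4})$.

The bounds for sums over windows also apply to sums with weights decaying exponentially on the scale $\sqrt n$.

**Lemma 2.** *Let $u_t=G(f_t)\varphi_t$, where $\varphi_t=(\zeta_t^{+\prime},\zeta_t^{-\prime},\xi_t')'$. Let the matrix function $G$ and the scalar function $g$ be $C^2$ in $f$ and smooth in a parameter ranging over a compact set. Let $\kappa$ range over a compact set of complex matrices with positive-definite Hermitian part. Put $B_0=I-\kappa/\sqrt n$ and*
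$$
X_1=0,\qquad X_{t+1}=B_0X_t+n^{-1/2}u_t .
$$
*Let $\Pi_t$ solve $\kappa\Pi_t+\Pi_t\kappa'=\mathbb E(u_tu_t'\mid\mathcal F_{t-1})$, where the prime is transposition without conjugation. Then, uniformly in $k\le n$:*

*(a) $X_k=O_*(n^{-1/4})$;*

*(b) $\sum_{t\le k}g(f_t)X_t=O_*(n^{1/2})$;*

*(c) $\sum_{t\le k}g(f_t)(X_tX_t'-n^{-1/2}\Pi_t)=O_*(n^{1/4})$;*

*(d) if $\kappa$ is diagonal, $\sum_{t\le k}X_{i,t}X_{j,t}X_{l,t}=O_*(1)$.*

*Proof.* For large $n$, $\|B_0\|\le1-\gamma/\sqrt n$ with $\gamma>0$, so (a) follows from (M2). Write $\Delta$ for the forward difference and $g_t=g(f_t)$. Both $\Delta X_t$ and $\Delta g_t$ are $O_*(U_tn^{-1/2})$.

(b) Summation by parts, (A.1) and (M1) give
$$
\sum g_t\Delta X_t=O_*(n^{-1/4})-\sum\Delta g_t\,X_t-\sum\Delta g_t\,\Delta X_t=O_*(1).
$$
By the recursion and (M1), the left side is also $-n^{-1/2}\kappa\sum g_tX_t+O_*(1)$.

(c) Since $\Delta(X_tX_t')=O_*(U_tn^{-3/4})$, the same summation by parts gives $\sum g_t\Delta(X_tX_t')=O_*(n^{-1/4})$. On the other hand,
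$$
\Delta(X_tX_t')=-\frac{\kappa X_tX_t'+X_tX_t'\kappa'}{\sqrt n}+\frac{u_tu_t'}n+\frac{B_0X_tu_t'+u_tX_t'B_0'}{\sqrt n}+O_*(n^{-3/2}).
$$
Multiply by $g_t$ and sum. By (M1), the third term contributes $O_*(n^{-1/4})$, and replacing $u_tu_t'$ by its conditional mean costs $O_*(n^{-1/2})$. The map $A\mapsto\kappa A+A\kappa'$ has a bounded inverse, which proves (c).

(d) The sum of $\Delta(X_{i,t}X_{j,t}X_{l,t})$ telescopes to $O_*(n^{-3/4})$. Each increment is $-(\kappa_i+\kappa_j+\kappa_l)n^{-1/2}X_{i,t}X_{j,t}X_{l,t}$ plus terms of the types $n^{-1/2}XXu$, $n^{-1}Xuu$ and $O_*(U_t^3n^{-3/2})$. Each type sums to $O_*(n^{-1/2})$. For the first use (M1). For the second use (b) on the conditional mean and (M1) on the rest. $\square$

### A.2. Expansion of the quasi-likelihood

Put $Y_t=\operatorname{diag}(y_t)$, $\tilde Y_t=\operatorname{diag}(\delta)Y_t$ and $d_t=x_t-y_t$. The error in log-volatility is
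$$
e_{i,t}=\tfrac12\log h_{i,t}-f_{i,t}=\delta_i^{-1}\log(1+d_{i,t}/y_{i,t}),\qquad E_t=\operatorname{diag}(e_t).
$$
We replace $\nu$ by the coordinates $p=(a^+,a^-,\delta,s)$, with $s=(w,c,\varrho,e_1)$, defined by
$$
a_{ij}^\pm=\sqrt n\,\mu_j^\pm(\delta_j)A_{ij}^\pm,\qquad \kappa=a^++a^-,
$$
$$
\omega=n^{-3/4}w,\qquad B=I_m-n^{-1/2}\kappa+n^{-3/4}c,\qquad R=R_0+n^{-1/4}\varrho .
$$
Here $e_1$ is the error vector at time 1. The diagonals of $a^\pm$, together with $\delta$, form $\vartheta$. By (2.2) and (A.1),
$$
d_{t+1}=Bd_t+n^{-3/4}(w+cy_t)+n^{-1/2}u_t+O_*(U_t^2/n),\tag{A.3}
$$
where $u_t=a^+Y_t\zeta_t^++a^-Y_t\zeta_t^--\tilde Y_tS(f_t)\xi_t$. The remainder depends on $p$ only through $\delta$, so (A.3) holds on all of $\Delta_n$.

The $t$-th term of $L_n-L_n^0$ equals
$$
\Phi(e_t,R)+\operatorname{tr}\{(e^{-E_t}R^{-1}e^{-E_t}-R_0^{-1})(\eta_t\eta_t'-R_0)\},\tag{A.4}
$$
where
$$
\Phi(e,R)=\operatorname{tr}(e^{-E}R^{-1}e^{-E}R_0)-m+2\operatorname{tr}E+\log\det(RR_0^{-1}).
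$$
For real arguments $\Phi$ is twice a Gaussian Kullback–Leibler divergence, so it is positive except at $(0,R_0)$. Its Taylor expansion there starts with
$$
\Phi_2(e,\varrho)=\tfrac12\big|R_0^{-1/2}(ER_0+R_0E+\varrho)R_0^{-1/2}\big|^2,
$$
in Frobenius norm. This form is positive definite because $\varrho$ has zero diagonal, and $\Phi_2(e,0)=e'We$.

Extend the loss to full matrices $a^\pm$ by $\Lambda_n=n^{-1}\sum_t\operatorname{tr}(WP_t)$, where
$$
\tilde\kappa_tP_t+P_t\tilde\kappa_t'=\mathbb E(N_tN_t'\mid\mathcal F_{t-1}),\qquad \tilde\kappa_t=\tilde Y_t^{-1}\kappa\tilde Y_t,\quad N_t=\tilde Y_t^{-1}u_t.\tag{A.5}
$$
For diagonal $a^\pm$ this agrees with Section 2.2. Define also
$$
Q_n=\frac1n\sum_t\Phi_2\big(\tilde Y_t^{-1}\kappa^{-1}(w+cy_t),\varrho\big),\qquad T=\int_0^\infty\Phi(e(u),R_0)\,du,
$$
where $e_i(u)=\delta_i^{-1}\log(1+z_i(u))$ and $z(u)=Y_1^{-1}e^{-\kappa u}d_1$. Finally let $G_n=n^{-1/2}(L_n-L_n^0)$.

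**Proposition 1.** *Let $\mathcal K$ be a compact set of real points $p$ with $a^\pm$ diagonal and $\vartheta\in\Theta$. There is a fixed complex neighbourhood of $\mathcal K$ on which, with high probability, $G_n$ is holomorphic and*
$$
G_n=\Lambda_n+Q_n+T+\Upsilon_n,
$$
*where $\Upsilon_n$ and its derivatives of orders one and two are $O_*(n^{-1/4})$.*

*Proof.* On $\mathcal K$, $1+z_i(u)$ lies between $1$ and $\exp(\delta_ie_{i,1})$. Choose the neighbourhood so that $\operatorname{Re}(1+z_i(u))$ and the Hermitian part of $\kappa$ stay bounded away from zero. Then $B$ and $B_0=I_m-\kappa/\sqrt n$ have norms at most $1-2\gamma/\sqrt n$, for some $\gamma>0$ and large $n$.

Let $X_t$ be the process of Lemma 2 driven by $u_t$. Put $\bar d_t=n^{-1/4}\kappa^{-1}(w+cy_t)$ and $\tilde d_t=d_t-B_0^{t-1}d_1-\bar d_t-X_t$. By (A.3), $\tilde d_1=-\bar d_1$ and
$$
\tilde d_{t+1}=B\tilde d_t+n^{-3/4}c\,(B_0^{t-1}d_1+\bar d_t+X_t)-(\bar d_{t+1}-\bar d_t)+O_*(U_t^2/n).
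$$
Solving this recursion with (A.1), (M2) and (M3) gives
$$
d_t=B_0^{t-1}d_1+\bar d_t+X_t+O_*\big(n^{-1/2}+n^{-1/4}e^{-\gamma t/\sqrt n}\big).\tag{A.6}
$$

Let $t_n=\lfloor\sqrt n\log^2n\rfloor$. For $t\le t_n$, (A.6) and (M3) give $Y_t^{-1}d_t=z(t/\sqrt n)+O_*(n^{-1/4})$. For $t>t_n$, (A.6) gives $d_t=O_*(n^{-1/4})$. The principal logarithms defining $e_t$ are therefore holomorphic, and so is $G_n$.

Over $t\le t_n$, the first terms in (A.4) sum to $\sqrt nT+O_*(n^{1/4})$. The second terms sum to $O_*(n^{1/4})$, by (M1) with $t_n$ in place of $n$.

Over $t>t_n$, the second terms sum to $O_*(n^{1/4})$ by (M1), and
$$
\Phi(e_t,R)=\Phi_2\big(\tilde Y_t^{-1}(\bar d_t+X_t),n^{-1/4}\varrho\big)+O_*(n^{-3/4}).
$$
Extending the sum of these quadratic terms to all $t$ costs $O_*(1)$. The part without $X_t$ sums to $\sqrt nQ_n$. The part linear in $X_t$ sums to $O_*(n^{1/4})$ by Lemma 2(b). The part quadratic in $X_t$ sums to $\sqrt n\Lambda_n+O_*(n^{1/4})$ by Lemma 2(c), since $P_t=\tilde Y_t^{-1}\Pi_t\tilde Y_t^{-1}$.

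Thus $\Upsilon_n=O_*(n^{-1/4})$. Cauchy's inequalities give the same bound for its derivatives on a smaller neighbourhood. $\square$

The derivatives of $\Lambda_n,Q_n,T$ are $O_P(1)$ on this neighbourhood, and $Q_n+T$ vanishes to second order at $s=0$. At its real points,
$$
Q_n+T\ge|s|^2/K.\tag{A.7}
$$
Indeed $Q_n$ controls $(w,c,\varrho)$ by (A.2). The integral $T$ controls $e_1$, because $|e(u)|\ge|e_1|/K$ for small $u$.

### A.3. Localization of the estimator

**Proposition 2.** *The coordinates $\hat p$ of $\hat\nu_n$, and the variables $1/\hat\kappa_{ii}$, are $O_P(1)$.*

For $\vartheta\in\Theta$, let $p^\circ(\vartheta)$ have diagonal $a^\pm$, all $w_i=n^{-5/4}$, and $c=0$, $\varrho=0$, $e_1=0$. It belongs to $\Delta_n$ for large $n$. Proposition 1 therefore gives $L_n(\hat\nu_n)-L_n^0\le K\sqrt n$. The proof has three steps, and we omit hats.

#### A.3.1. The filtering errors are small on average

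On $\Delta_n$, Schur triangularization gives $\|B^t\|\le Kt^{m-1}$. Also $\omega_i\ge n^{-2}$. Hence, with high probability, the matrices
$$
\Omega_t=R_0^{1/2}e^{-E_t}R^{-1}e^{-E_t}R_0^{1/2}
$$
are bounded by $n^K$ and are $n^K$-Lipschitz in $\nu$. Let $\bar\Omega_t$ be obtained by capping the eigenvalues of $\Omega_t$ at $\log^2n$, which is a Lipschitz operation. With $\bar\eta_t=R_0^{-1/2}\eta_t$, the term (A.4) equals
$$
\bar\eta_t'(\Omega_t-I_m)\bar\eta_t-\log\det\Omega_t\ \ge\ \bar\Phi_t+\operatorname{tr}\{(\bar\Omega_t-I_m)(\bar\eta_t\bar\eta_t'-I_m)\},
$$
where $\bar\Phi_t=\operatorname{tr}(\bar\Omega_t-I_m)-\log\det\Omega_t$.

An uncapped eigenvalue $x$ contributes $x-1-\log x\ge(x-1)^2/\{2\max(1,x)\}$ to $\bar\Phi_t$. A capped one contributes at least $\log^2n-1-K\log n\ge\frac12\log^2n$. Therefore
$$
\bar\Phi_t\ge\frac{|\bar\Omega_t-I_m|^2}{2\log^2n},\qquad \bar\Phi_t\ge\frac{\min(|e_t|^2,1)+|R-R_0|^2}K .
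$$
The second bound uses that $(e_t,R)$ is a smooth function of $\Omega_t$ near $I_m$ and that $R$ is bounded.

By Lemma 1 with $q=r/2$, the trace terms sum to $O_*\{(\sum\bar\Phi_t)^{1/2}+n^{2/r}\}$, uniformly on $\Delta_n$. So $L_n-L_n^0\ge\frac12\sum\bar\Phi_t-O_*(n^{2/r})$. As $r>4$, the QMLE satisfies
$$
\sum_t\min(|e_t|^2,1)=O_P(\sqrt n),\qquad \varrho=O_P(1).\tag{A.8}
$$

#### A.3.2. The coefficients are bounded

Fix a row $i$. Let $s_i$ be the $i$-th row of $(w,c)$ and $a_i$ the $i$-th row of $(a^+,a^-)$. Let $\lambda=\lambda_n\in[1/\log n,\log n]$ be deterministic, with $\ell=\lambda\sqrt n$ an integer. Averages below are over $1\le t\le n-\ell$.

Let $\bar\zeta_t^\pm$ and $\bar\xi_t$ be the sums of $\zeta_k^\pm$ and $\xi_k$ over $t\le k<t+\ell$, divided by $\sqrt\ell$. Define the stacked vectors
$$
\mathcal X_t=\big(1,\ y_t,\ Y_t\bar\zeta_t^+,\ Y_t\bar\zeta_t^-,\ \delta_iy_{i,t}(S(f_t)\bar\xi_t)_i\big),\qquad \beta=(\lambda s_i,\ \sqrt\lambda\,a_i,\ -\sqrt\lambda).
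$$
Sum row $i$ of (A.3) over the block and freeze $f$ at time $t$, using (M2) and (M3). This gives
$$
n^{1/4}\Big\{d_{t+\ell}-d_t+(I_m-B)\sum_{k=t}^{t+\ell-1}d_k\Big\}_i=\beta'\mathcal X_t+O_*(n^{-1/4})|\beta|.\tag{A.9}
$$

*The right side.* By Rosenthal's inequality, the normalized block sums and their first two $\delta$-derivatives have bounded fourth moments. Each component depends on at most one power, so integration over that power shows that the suprema over $\delta$ of the sums and of their first derivatives also have bounded fourth moments. In particular, the average of $\sup_\delta|\mathcal X_t|^4$ is $O_P(1)$.

After stopping $f$ on leaving a ball, the matrices $\mathcal X_t\mathcal X_t'-\mathbb E(\mathcal X_t\mathcal X_t'\mid\mathcal F_{t-1})$ have bounded variances and are uncorrelated at lags at least $\ell$. Their average is thus $o_P(1)$, and the derivative bounds make this uniform in $\delta$. The conditional mean is block diagonal. By (A.2), the average of $(\beta'\mathcal X_t)^2$ is therefore at least
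$$
\lambda^2|s_i|^2/K+\lambda\mathcal V_i-o_P(1)|\beta|^2,
$$
where $\mathcal V_i$ is the average conditional variance of $u_{i,t}$.

By A4, the covariance matrix of $(\zeta^+,\zeta^-)$ is invertible, uniformly on $\mathcal D$. Since $S$ is invertible too, the triangle inequality in $L^2$ gives
$$
\mathcal V_i\ge\max\big(|a_i|^2/K-K,\ 1/K-K|a_i|^2\big).\tag{A.10}
$$

*The left side.* Let $\lambda\to0$. Discard those $t$ for which $|e_k|>1$ for some $k\in[t,t+\ell]$. By (A.8) the discarded fraction is $O_P(\lambda)$. By the fourth moment bound, discarding changes the average of $(\beta'\mathcal X_t)^2$ by $o_P(1)|\beta|^2$.

On the retained blocks $|d_k|\le K\min(|e_k|,1)$. Row $i$ of $\ell(I_m-B)$ has norm at most $\lambda(2|a_i|+n^{-1/4}|s_i|)$. By (A.8) and the Cauchy–Schwarz inequality, the retained mean square of the left side of (A.9) is at most $K(1+\lambda^2|a_i|^2+\lambda^2n^{-1/2}|s_i|^2)$. Comparing the two sides, with high probability,
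$$
\lambda^2|s_i|^2/K+\lambda\{\mathcal V_i-o_P(1)(1+|a_i|^2)\}\le K(1+\lambda^2|a_i|^2).\tag{A.11}
$$

The first bound in (A.10) now gives $\lambda^2|s_i|^2+\lambda|a_i|^2=O_P(1)$. This holds however slowly $\lambda_n$ tends to zero. Hence $s_i$ and $a_i$ are $O_P(1)$. With (A.8) and A2, this shows $p=O_P(1)$.

The constraints $A_{ij}^\pm\ge0$ and $B_{ij}\ge0$ moreover give
$$
0\le a_{ij}^\pm\le\kappa_{ij}\le n^{-1/4}c_{ij}\qquad(i\ne j).\tag{A.12}
$$

#### A.3.3. The diagonal coefficients do not vanish

We now know that $\|I_m-B\|=O_P(n^{-1/2})$. By (A.8), every $t$ lies at most $O_P(\sqrt n)$ steps after a time $k$ with $k=1$ or $|e_k|\le1$. Summing (A.3) from $k$ and using (M2) and (M3),
$$
|d_t|\le K+Kn^{-1/2}\sum_{j=k}^{t-1}|d_j| .
$$
Gronwall's lemma gives $\max_t|d_t|=O_P(1)$. So $|d_t|\le K\min(|e_t|,1)$ for every $t$, and no block needs to be discarded.

Inequality (A.11) therefore also holds when $\lambda\to\infty$. With the second bound in (A.10), it yields $|a_i|^{-2}=O_P(\lambda_n)$. As $\lambda_n$ may diverge arbitrarily slowly, $|a_i|^{-1}=O_P(1)$. By (A.12), $1/\kappa_{ii}=O_P(1)$. This proves Proposition 2. $\square$

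### A.4. Proof of Theorem 1 and of Corollaries 1 and 3

The matrix $P$ is positive semi-definite, being the solution of the Lyapunov equation (A.5). By the Schur product theorem, $W\ge I_m$. Hence $\operatorname{tr}(WP)\ge\sum_i\mathbb EN_i^2/(2\kappa_i)$. As in (A.10), this diverges when some $\kappa_i$ tends to $0$ or $\infty$, uniformly for bounded $f$. So $\Lambda_n$ has minimizers, and they are tight in $\Theta$.

By Proposition 2 and (A.12), we can thus choose $\mathcal K$ such that, with probability arbitrarily close to one, the neighbourhood in Proposition 1 contains $\hat p$, $p^\circ(\hat\vartheta_n)$, the segment between them, and $p^\circ(\vartheta_n^*)$. By (A.7) and (A.12),
$$
0\ge G_n(\hat p)-G_n(p^\circ(\hat\vartheta_n))\ge|\hat s|^2/K-O_*(n^{-1/4})|\hat s|-O_*(n^{-5/4}).\tag{A.13}
$$
Consequently
$$
\hat s=O_*(n^{-1/4}),\qquad \hat a_{ij}^\pm=O_*(n^{-1/2})\quad(i\ne j).\tag{A.14}
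$$
This gives (ii), and with (A.6) it gives (iii). Part (i) follows from Proposition 2 and
$$
\Lambda_n(\hat\vartheta_n)+O_*(n^{-1/4})=G_n(\hat p)\le G_n(p^\circ(\vartheta_n^*))=\min_\Theta\Lambda_n+O_*(n^{-1/4}).\qquad\square
$$

**Proof of Corollary 3.** For the first claim, apply Theorem 1 to $\mathcal D$ and to $\mathcal D_0$. For the second, $p^\circ(\hat\vartheta_n)$ is diagonal, and (A.13) gives $G_n(p^\circ(\hat\vartheta_n))-G_n(\hat p)=O_*(n^{-1/2})$. $\square$

**Proof of Corollary 1.** Put $\psi_i=(a_i^+\zeta_i^++a_i^-\zeta_i^-)/(\kappa_i\delta_i)$.

(a) Here $W=2I_m$. With $\bar\sigma_i^2=n^{-1}\sum_t(SS')_{ii}(f_t)$,
$$
\Lambda_n=\sum_i\big(\kappa_i\,\mathbb E\psi_i^2+\bar\sigma_i^2/\kappa_i\big).
$$
Writing $\alpha=a_i^+/\kappa_i$, we have
$$
1+\delta_i^2\,\mathbb E\psi_i^2=\alpha^2\frac{\mu_i^+(2\delta_i)}{\mu_i^+(\delta_i)^2}+(1-\alpha)^2\frac{\mu_i^-(2\delta_i)}{\mu_i^-(\delta_i)^2}.
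$$
So the minimum of $\mathbb E\psi_i^2$ over $\alpha$ is $v_i(\delta_i)>0$. The variables $\bar\sigma_i$ and $1/\bar\sigma_i$ are $O_P(1)$, and Theorem 1(i) gives both claims.

For the density proportional to $\exp(-k|x|^\beta)$ in Section 6, integration by parts gives $\mathbb E[\psi\,(k\beta|\eta|^\beta-1)]=1$. By the Cauchy–Schwarz inequality, $\mathbb E\psi^2$ is smallest exactly at $\delta=\beta$, $\alpha=1/2$.

(b) The same identity gives $\psi_i=(\eta_i^2-1)/2+g_i(\eta_i)$, with $g_i$ orthogonal to $\eta_i^2-1$. Since $\mathbb E(\eta_j^2-1\mid\eta_i)=R_{0,ij}^2(\eta_i^2-1)$, the variable $g_i$ is orthogonal to every $\eta_j^2-1$.

Hence $P$ exceeds its value at $\delta_i=2$, $a_i^\pm=\kappa_i/2$ by the positive semi-definite matrix with entries $\kappa_i\kappa_j\mathbb E[g_ig_j]/(\kappa_i+\kappa_j)$. Therefore
$$
\Lambda_n(\vartheta)-\min\Lambda_n\ge\tfrac12\sum_i\kappa_i\,\mathbb Eg_i^2 .
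$$
As $g_i=0$ only when $\delta_i=2$ and $a_i^+=a_i^-$, Theorem 1(i) concludes. $\square$

### A.5. Proof of Theorem 2

We refine the expansion on the diagonal submodel, prove convergence of the new term, and then use the first-order conditions.

#### A.5.1. Second-order expansion

Let $G_n^\circ(\vartheta)$ be the value of $G_n$ for diagonal $a^\pm$ and $s=0$. Define
$$
Z_1=0,\qquad Z_{i,t+1}=\Big(1-\frac{\kappa_i}{\sqrt n}\Big)Z_{i,t}+\frac{N_{i,t}}{\sqrt n},\qquad M_n(\vartheta)=2n^{-1/4}\sum_tZ_t'V_t .
$$
We claim that, on a complex neighbourhood of any compact subset of $\Theta$,
$$
G_n^\circ=\Lambda_n+n^{-1/4}M_n+O_*(n^{-1/2}).\tag{A.15}
$$

Let $z_t=\tilde Y_t^{-1}d_t$, which is $O_*(n^{-1/4})$ by (A.6), and let $\tilde\xi_t=S(f_t)\xi_t$. Dropping the component index, (2.2) reads
$$
1+\delta z_{t+1}=\Big\{1+\Big(1-\frac\kappa{\sqrt n}\Big)\delta z_t+\frac{\delta(N_t+\tilde\xi_t)}{\sqrt n}\Big\}\exp\Big\{-\frac{\delta\tilde\xi_t}{\sqrt n}-\frac{\delta b(f_t)}n\Big\}.
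$$
Expanding the exponential and using $U_t\le n^{1/4}$,
$$
\Delta z_t=\frac{N_t-\kappa z_t-\delta\tilde\xi_tz_t}{\sqrt n}-\frac{b(f_t)+\delta\tilde\xi_tN_t+\delta\tilde\xi_t^2/2}n+O_*(U_t^2n^{-5/4}).\tag{A.16}
$$
By (M2) and (M3), $z_t-Z_t=O_*(n^{-1/2})$. The bounds of Lemma 2(b) and (d) therefore hold for $z_t$ as well.

By (A.16), the increment $\Delta(z_{i,t}z_{j,t})$ equals
$$
\frac{z_{i,t}N_{j,t}+z_{j,t}N_{i,t}-(\kappa_i+\kappa_j)z_{i,t}z_{j,t}}{\sqrt n}+\frac{N_{i,t}N_{j,t}}n
$$
plus terms of three kinds:

- $n^{-1/2}z_{i,t}z_{j,t}\tilde\xi_{l,t}$, up to a constant factor;
- $n^{-1}z_{l,t}\,g(f_t)\,\phi(\eta_t,\xi_t)$, with $g\in C^2$ and $|\phi|\le KU_t^2$;
- $O_*(U_t^4n^{-3/2})$.

Each kind sums to $O_*(n^{-1/2})$. For the first use (M1). For the second use Lemma 2(b) on the mean of $\phi$ and (M1) on the rest. The increments themselves telescope to $O_*(n^{-1/2})$. Replacing $N_{i,t}N_{j,t}$ by its conditional mean, by (M1), we obtain
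$$
\sum_tz_{i,t}z_{j,t}=\frac1{\sqrt n}\sum_tP_{ij}(f_t,\vartheta)+\sum_t\frac{z_{i,t}N_{j,t}+z_{j,t}N_{i,t}}{\kappa_i+\kappa_j}+O_*(1).
$$

Now $\Phi(e_t,R_0)$ equals $z_t'Wz_t$, plus a cubic form in $z_t$, plus $O_*(n^{-1})$. The cubic terms sum to $O_*(1)$ by Lemma 2(d). By (M1), the trace terms in (A.4) sum to $-2\sum_tz_t'\chi_t+O_*(1)$. Hence
$$
\sqrt n\,G_n^\circ=\sqrt n\,\Lambda_n+2\sum_tz_t'V_t+O_*(1).
$$
By (M1), replacing $z_t$ by $Z_t$ costs $O_*(1)$. This proves (A.15).

#### A.5.2. Convergence of the martingale term

Fix finitely many real values of $\vartheta$ and consider the partial sums of $M_n$. Apply Lemma 2(c) to the stacked processes $Z_t$. The predictable covariations of the partial sums are then, up to $O_*(n^{-1/4})$, the partial Riemann sums along $f_t$ of the integral defining $\Gamma$. By Lemma 2(b), their predictable covariations with $f$ are $O_*(n^{-1/4})$.

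Stop when $f$ leaves a ball or when $|Z_t|>n^{-1/4+\epsilon}$. The second event has vanishing probability. For $q=\min(r/2,4)>2$ and small $\epsilon$, the $q$-th moments of the stopped increments sum to $o(1)$. So the jump conditions of the diffusion approximation theorem hold.

The limiting martingale problem has a block diagonal diffusion matrix depending only on $F$. It is well posed: its solution consists of $F$ and of integrals of functions of $F$ against an independent Brownian motion. Hence $(f,M_n)\Rightarrow(F,M)$ at these values of $\vartheta$, where $M$ is, given $F$, centred Gaussian with covariance $\Gamma$.

Stopping only when $f$ leaves a ball, we have $\mathbb E|Z_t|^2\le Kn^{-1/2}$. Therefore $\mathbb E|M_n(\vartheta)|^2\le K$ on complex neighbourhoods of compact sets. Since $M_n$ is holomorphic, the mean value inequality shows that it is $O_P(1)$ uniformly on smaller neighbourhoods. By Montel's theorem it is tight together with its derivatives. The convergence thus holds in $C^1$ on compact subsets of the interior of $\Theta$.

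#### A.5.3. First-order conditions

Jointly with the above, $\Lambda_n\Rightarrow\Lambda$ in $C^2$ on compact sets. Both $\hat\vartheta_n$ and $\vartheta_n^*$ are tight and minimize $\Lambda_n$ up to $o_P(1)$. By A5, every joint subsequential limit of this pair is $(\vartheta^*,\vartheta^*)$. In particular both points are interior with high probability.

Vary $\vartheta$ while keeping the other coordinates of $\hat p$ fixed. This preserves the signs of the off-diagonal coefficients. The remaining constraints that involve $\vartheta$ are slack, since $\|\hat B\|<1$ and $\hat B_{ii}>0$ with high probability. Hence $\partial_\vartheta G_n(\hat p)=0$.

Proposition 1 and (A.14) give $\partial_\vartheta G_n(\hat p)=\nabla G_n^\circ(\hat\vartheta_n)+O_*(n^{-1/2})$. Indeed, the off-diagonal $\hat a_{ij}^\pm$ are $O_*(n^{-1/2})$, the derivative of $Q_n+T$ is at most $K|\hat s|^2$, and the change in $\partial_\vartheta\Upsilon_n$ is $O_*(n^{-1/4}|\hat s|)$.

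By Cauchy's inequalities, (A.15) may be differentiated. Since $\nabla\Lambda_n(\vartheta_n^*)=0$,
$$
0=\{\nabla^2\Lambda_n(\vartheta_n^*)+o_P(1)\}\,n^{1/4}(\hat\vartheta_n-\vartheta_n^*)+\nabla M_n(\hat\vartheta_n)+o_P(1).
$$
The limit of $n^{1/4}(\hat\vartheta_n-\vartheta_n^*)$ is therefore $-J^{-1}\nabla M(\vartheta^*)$. As $\vartheta^*$ is a function of $F$, the conditional law of $\nabla M(\vartheta^*)$ is $\mathcal N(0,I)$. $\square$

### A.6. Proof of Theorem 3 and of Corollary 2

Differentiate (A.5) with respect to $a_{ij}^\pm$, $i\ne j$, at a diagonal point. Put $\tau=y_{j,t}/(\delta_iy_{i,t})$. Only the entry $(i,j)$ of $\tilde\kappa_t$ changes, at rate $\delta_j\tau$. Only the component $i$ of $N_t$ changes, at rate $\tau\zeta_{j,t}^\pm$. With $g_l=\mathbb E[\zeta_j^\pm N_l]-\delta_jP_{jl}$, the derivative $\dot P$ satisfies
$$
(\kappa_k+\kappa_l)\dot P_{kl}=\tau\,(\mathbf 1_{k=i}\,g_l+\mathbf 1_{l=i}\,g_k).
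$$
So $\operatorname{tr}(W\dot P)=2\tau\varpi_{ij}^\pm$, that is, $\partial\Lambda_n/\partial a_{ij}^\pm=\pi_{ij}^\pm$. By Proposition 1 and (A.14),
$$
\frac{\partial G_n}{\partial a_{ij}^\pm}(\hat p)=\pi_{ij}^\pm(\hat\vartheta_n)+O_*(n^{-1/4}).
$$

For fixed $c$, the three non-negative numbers $a_{ij}^+$, $a_{ij}^-$ and $\sqrt nB_{ij}$ have the fixed sum $n^{-1/4}c_{ij}$. Suppose that one of them is positive at $\hat p$ and that its price exceeds the lowest by at least $\epsilon$. Move a small amount from it to the cheapest one. This move stays in $\Delta_n$, because $\|\hat B\|<1$ and the upper bounds are slack. The derivative of $G_n$ along the move is at most $-\epsilon+O_*(n^{-1/4})$. With high probability this is negative, which contradicts the minimality of $\hat p$. $\square$

**Proof of Corollary 2.** (a) By Theorem 1, $\hat\vartheta_n\to\vartheta^*$. The prices equal $\varpi_{ij}^+(\hat\vartheta_n)$, $\varpi_{ij}^-(\hat\vartheta_n)$ and $0$, multiplied by a common factor that is bounded away from zero in probability. Theorem 3 applies.

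(b) Here $W=2I_m$ and $\mathbb E[\zeta_j^\pm N_i]=0$, so
$$
\varpi_{ij}^\pm=-\frac{\delta_j(SS')_{ij}}{\kappa_i(\kappa_i+\kappa_j)} .
$$
Both ARCH prices thus have the sign opposite to that of $(SS')_{ij}$, and they are bounded away from zero in probability.

(c) By the proof of Corollary 1(b), a minimizer has $\delta_i=2$ and $a_i^+=a_i^-$. At such points
$$
(1-\rho^2)\Lambda=(2-\rho^2)\sum_{i=1}^2\Big(\frac{\kappa_i}4+\frac{\sigma^2}{2\kappa_i}\Big)-\rho^2\,\frac{\rho^2\kappa_1\kappa_2+2\sigma^2\rho_v}{\kappa_1+\kappa_2}.
$$
For fixed $\kappa_1+\kappa_2$ this is uniquely minimized at $\kappa_1=\kappa_2=\kappa$. Minimizing over $\kappa$ gives
$$
\frac{\kappa^2}2=\sigma^2\,\frac{2-\rho^2-\rho^2\rho_v}{(1-\rho^2)(2+\rho^2)} .
$$
Since $\mathbb E[\zeta_j^\pm N_l]=\kappa R_{0,jl}^2$, we find
$$
2\kappa^2(1-\rho^2)\,\varpi_{ij}^\pm=(2-\rho^2)\Big(\frac{\kappa^2\rho^2}2-\sigma^2\rho_v\Big)-\rho^2\Big(\frac{\kappa^2}2-\sigma^2\Big)=\frac{4\sigma^2(\rho^2-\rho_v)}{2+\rho^2}.
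$$
Both ARCH prices therefore have the sign of $\rho^2-\rho_v$, and Theorem 3 applies as in (a). $\square$
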